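# The Computational Limit of Non-parametric Revenue Prediction from Low-Order Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farias, Jagabathula and Shah predict the revenue of an untried assortment by minimizing over all distributions on preference lists that fit the data. They asked for tractable relaxations of this program with uniform approximation guarantees. We determine the best possible worst-case guarantee for their comparison data, their pairwise transaction data, and the analogues of both for any fixed number of products observed at a time. For every fixed assortment and prices, the relaxation that discards all data involving products outside the assortment is optimal among polynomial-time algorithms, unless P = NP. The hardness holds for data known to come from a choice model, and it tolerates a small constant error in every entry. The same additive limit applies to every polynomial-time predictor even when the data nearly determine the revenue. For pairwise data, we show without any complexity assumption that no polynomial-size linear or semidefinite relaxation improves the guarantee.

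## 1. Introduction

A retailer wants to predict the revenue of an assortment that she has never offered. She knows how customers choose within small sets of products from her catalog. Farias, Jagabathula and Shah (2009), henceforth FJS, proposed that she consider every distribution over preference lists that reproduces these observations and report the lowest revenue that any of them yields. This *robust* prediction needs no parametric model.

The prediction is the value of a linear program with one variable per preference list. FJS solve it efficiently when the data record how often each product occupies each rank. For comparisons, and for the transaction data of their simulations, they give procedures with no polynomial-time guarantee. Their last open question asks for strong relaxations with uniform guarantees.

One relaxation is immediate. The retailer can delete every product outside the target assortment and solve the small problem that remains. This seems wasteful, because the deleted observations can be very informative: they can narrow the range of possible revenues from almost everything to almost a point. One would expect a good algorithm to recover some fixed share of that improvement.

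We show that, in the worst case and unless P = NP, no polynomial-time algorithm recovers any fixed share of it. For example, given pairwise transaction data, a one-line formula approximates the robust conversion rate of a three-product assortment within a factor of 4/3. Achieving any smaller constant is NP-hard.

### 1.1. Contributions

The data describe all sets of at most $k$ alternatives, for a fixed $k\ge2$. Except where noted, the assortment and prices are fixed while the number $N$ of alternatives grows.

- **The Optimal Guarantee:** The data inside the assortment confine its revenue to an interval. For any such data, perturbed arbitrarily little, it is NP-hard to tell whether the robust prediction is near the bottom or the top of that interval (Theorem 1). This gives the exact additive and multiplicative approximation thresholds for every price vector. When the assortment may grow, the best ratio for conversion rates from pairwise data is $\Theta(N)$, unless P = NP.

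- **Prediction Under Identification:** The obstacle does not come from taking a worst case over models. Suppose all models close to the data agree on the revenue to within an arbitrarily small constant. Unless P = NP, no polynomial-time method can guarantee to beat the midpoint of the same interval by a fixed margin (Theorem 2). This holds even if a mixture of $O(\log N)$ logit segments with bounded utilities fits the data to within a small constant.

- **Convex Relaxations:** For $k=2$, linear relaxations of size $\exp(N^c)$, for some $c>0$, and semidefinite relaxations of polynomial size can be wrong by almost the whole interval (Theorem 3). This result is unconditional.

### 1.2. Relevant Literature

Bounds on counterfactual choices are also studied in econometrics; see Manski (2007) and Scheid et al. (2026). Deciding whether data are consistent with any model is NP-hard in closely related settings (Pitowsky 1991, Smeulders et al. 2021), and so is computing the best fit (Jagabathula and Rusmevichientong 2019). Chang et al. (2026) study practical formulations of the consistency test. These results do not say how well a prediction can be approximated when the data are known to be consistent.

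On the positive side, a model that nearly minimizes the *average* error on assortments of bounded size can be found in polynomial time (Almanza et al. 2022, Chierichetti et al. 2023). Sturt (2021) solves robust assortment problems when the past assortments are few or nested.

Linial and Nisan (1990) and Chierichetti et al. (2024) measure how far apart two models with the same low-order data can be. Their limits arise because information is missing. We show that limits of this kind remain as computational barriers when the information is present.

Our construction borrows several ideas. Secret sharing is used to make proofs locally simulatable by Dwork et al. (1992) and Ishai et al. (2007), and our Lemma 2 is a simple instance of that method. The closest precedent is Broadbent and Grilo (2020), who use simulatable proofs to show that the consistency of quantum marginals is hard. The Ramsey argument in Lemma 1 follows Moran et al. (1985); see Gravin et al. (2023) for random increasing sequences that hide ranks. Encoding a bit as the order of two alternatives is familiar from the fence inequalities of Grötschel et al. (1985). The use of a pair of formulas in Theorem 2 follows Even et al. (1984).

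## 2. The Choice Model and Problem Formulations

### 2.1. Choice Model

The alternatives are $0,1,\dots,N-1$. Alternative $0$ is the no-purchase option, and the others are products. A customer has a ranking $\sigma$ of the alternatives, and $i\prec j$ means that she prefers $i$ to $j$. A *model* is a distribution $\lambda$ over rankings.

The target assortment is $M=\{0,1,\dots,C\}$, with rational prices $p_j\in[0,1]$ and $p_0=0$. Let $r(\sigma)$ be the price of the first member of $M$ in $\sigma$, and let $R(\lambda)=\mathbb E_\lambda r(\sigma)$. When every product has price 1, $R$ is the *conversion rate*.

### 2.2. Data

Fix a depth $k\ge2$. We consider two kinds of data vector $y=A\lambda$.

- *Order Data:* For every set of at most $k$ alternatives, the distribution of their relative order. For $k=2$ this is the comparison data of FJS.
- *Censored Data:* For every set of at most $k$ products, the distribution of the ordered list of those that precede $0$. This determines the sales rates of every assortment with at most $k$ products. For $k=2$ it is equivalent to the transaction data in the simulations of FJS, because
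$$\mathbb P(i\prec j\prec0)=\mathbb P(j\mid\{j,0\})-\mathbb P(j\mid\{i,j,0\}).$$

### 2.3. Problem Formulations

Let $F_\eta(y)$ be the set of models with $\|A\lambda-y\|_\infty\le\eta$. Call $y$ *consistent* if $F_0(y)$ is nonempty. The robust prediction is
$$R^{\min}(y)=\min\{R(\lambda):\lambda\in F_0(y)\}.$$

The *local data* $y_M$ are the entries of $y$ that concern subsets of $M$. A customer's *type* is her ranking of $M$, with the order after $0$ ignored in the censored case. Revenue and local data depend only on the distribution of types.

For local data $z$, let $\Pi(z)$ be the polytope of distributions on types that produce $z$. Let $r^-(z)$ and $r^+(z)$ be the least and greatest revenue over $\Pi(z)$. For consistent $y$,
$$r^-(y_M)\le R^{\min}(y)\le r^+(y_M).$$
We call this the *local relaxation*. Its size does not depend on $N$.

In all three theorems we fix the kind of data, $k$, $C$, the prices, rational local data $z$ with $r^-<r^+$, and a number $0<\varepsilon<(r^+-r^-)/4$. Here $r^\pm=r^\pm(z)$. Constants may depend on these choices but not on $N$. Proofs are in the appendix.

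## 3. Revenue Estimates: The Optimal Guarantee

**Theorem 1.** *There is $\eta>0$ for which the following problem is NP-hard. Given $N$ and a consistent $y$ with $\|y_M-z\|_\infty\le\varepsilon$, distinguish between two cases:*

- *(low) $R^{\min}(y)\le r^-+\varepsilon$;*
- *(high) $R(\lambda)\ge r^+-\varepsilon$ for every $\lambda\in F_\eta(y)$.*

*Under the Exponential Time Hypothesis, the version with $\eta=0$ has no algorithm with running time $2^{o(N)}$.*

The proof uses products outside $M$ to encode a statement about each customer: either her type belongs to a revenue-maximizing local model, or her ranking contains a satisfying assignment of a given formula. Pairwise data force this statement to hold. Yet no $k$ alternatives reveal which half of it holds, so the data can be written down without solving the formula.

Since $\eta$ is constant, mixing in a small constant fraction of uniformly random customers preserves the hardness. It is therefore not confined to the boundary of the set of consistent data.

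For $k=2$ the exponential bound is tight. A ranking is a path from the empty set to the full set that adds one alternative per step (Fiorini 2004). The indicator that $j$ is chosen from a given set is a sum over the steps of this path. The robust problem is thus a flow problem with linear side constraints, solvable in time $2^{O(N)}$ times a polynomial in the input length.

To state the approximation thresholds, let $\Delta=\max_z\,(r^+(z)-r^-(z))$. Let $\rho\in[1,\infty]$ be the least constant with $r^+(z)\le\rho\,r^-(z)$ for all $z$. An estimate $\hat R$ has *ratio* $\rho$ if $\hat R\le R^{\min}\le\rho\hat R$.

**Corollary 1.** *On consistent data, the local relaxation approximates $R^{\min}$ with additive error $\Delta/2$, and with ratio $\rho$ when $\rho$ is finite. Unless P = NP, no polynomial-time algorithm attains a smaller constant in either sense. Moreover:*

*(a) For conversion rates and $k=2$, we have $\rho=C$ for comparison data and $\rho=\lfloor (C+1)^2/4\rfloor/C$ for transaction data. If $C$ is part of the input, ratio $cN$ is NP-hard for both, for an absolute constant $c>0$.*

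*(b) For pairwise transaction data and three products priced $1,0,0$, we have $\rho=\infty$.*

*(c) For conversion rates and any fixed $k$, $\Delta\to1$ as $C\to\infty$. So, unless P = NP, no constant additive error below $1/2$ is attainable in polynomial time for all $C$. The same holds when the data are just the sales rates of all assortments with at most $k$ products.*

The additive error $1/2$ in part (c) is attained by always answering $1/2$.

## 4. Revenue Estimates: When the Data Identify the Answer

A manager may care about the true revenue more than the worst case. She might hope that some other method works whenever the data leave little room for disagreement.

Call $y$ *identifying* if it is consistent, $\|y_M-z\|_\infty\le\varepsilon$, and the revenues of all models in $F_\eta(y)$ lie in an interval of length $2\varepsilon$.

**Theorem 2.** *There are constants $\eta,B>0$ with the following property. Unless P = NP, no polynomial-time algorithm returns, for every identifying $y$, a number within $(r^+-r^-)/2-2\varepsilon$ of the revenue of some model in $F_\eta(y)$.*

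*This remains true under the promise that $F_\eta(y)$ contains both a model supported on $O(\log N)$ rankings and an equal mixture of $O(\log N)$ multinomial logit models with mean utilities in $[-B,B]$.*

The theorem makes no assumption about how the prediction is produced. Combined with Corollary 1(c), it gives data that place a conversion rate near 0 or near 1, while deciding which is intractable.

FJS showed that $O(\log N)$ rankings approximate any model on assortments of bounded size, and asked whether such approximations can be computed from limited data. By Theorem 2, unless P = NP, one cannot in general even find a short list of rankings that matches every entry of consistent data to within $\eta$. The use of average error by Almanza et al. (2022) and Chierichetti et al. (2023) is therefore essential.

## 5. Revenue Estimates: Convex Relaxations

A *relaxation* is a convex set $Q$ containing $(A\lambda,R(\lambda))$ for every model $\lambda$. It may depend on $N$, $M$ and the prices, but not on $y$. It yields the lower bound
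$$R_Q(y)=\inf\{r:(y,r)\in Q\}.$$

The relaxation is *linear of size $s$* if it is a projection of a polyhedron with $s$ inequalities. It is *semidefinite of size $s$* if it is a linear image of an affine slice of the cone of $s\times s$ positive semidefinite matrices. The transitivity relaxation used by FJS has polynomial size, as does any fixed level of the usual lift-and-project hierarchies.

**Theorem 3.** *Let $k=2$. There is $c>0$ with the following property. Let $(Q_N)$ be linear relaxations of size at most $\exp(N^c)$, or semidefinite relaxations of size polynomial in $N$. Then for infinitely many $N$ there is a consistent $y$ with $\|y_M-z\|_\infty\le\varepsilon$ such that*
$$R_{Q_N}(y)\le r^-+\varepsilon\qquad\text{and}\qquad R^{\min}(y)\ge r^+-\varepsilon.$$

## 6. Conclusion and Potential Future Directions

For order data and censored data of fixed depth, and a fixed target assortment, the question of FJS has an exact answer unless P = NP. The best uniform guarantee is that of the relaxation that ignores the rest of the catalog.

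These are worst-case results. The populations are engineered, and for general $z$ the constants come from Ramsey's theorem and are very large. Nothing here contradicts the good empirical performance that FJS report. An explanation of that performance must use properties of the population beyond approximate sparsity or a good fit by a logit mixture.

Three questions remain. Which checkable properties of the data make outside products useful to an efficient algorithm? What is the exact threshold, for general prices, when $k\ge3$ and only sales rates are observed? What changes when the data include large assortments?

# Appendix

## A. The Construction

Put $r_0=r^+$ and $r_1=r^-$. For $b\in\{0,1\}$, let $\mu_b$ be a vertex of $\Pi(z)$ with revenue $r_b$. A vertex is the only point of $\Pi(z)$ supported within its own support. By compactness, there is $\tau_0\in(0,\varepsilon]$ with the following property.

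**(S)** Any distribution on types with local data within $\tau_0$ of $z$, and with mass at most $\tau_0$ outside $\operatorname{supp}\mu_b$, has revenue within $\varepsilon$ of $r_b$.

Let $U=M$ for order data and $U=M\setminus\{0\}$ for censored data. Put $m=|U|$ and $\tau=\tau_0/(2m)$. We have $m>k$, since otherwise $z$ would determine the revenue.

### A.1. From Types to Levels

A *level vector* is an element $\ell$ of $\{1,\dots,L\}^U$. It is *marked* if some coordinate equals 1. A ranking of $M$ is *compatible* with $\ell$ if $\ell_u<\ell_{u'}$ implies $u\prec u'$. In the censored case we also require that $u\prec0$ exactly when $\ell_u<L$.

**Lemma 1.** *For some $L$ there are rational distributions $\nu_0,\nu_1$ on level vectors such that:*

*(a) they have the same marginal on every set of at most $k$ coordinates;*

*(b) a draw from $\nu_b$ is unmarked with probability at least $1-\tau$. Given that it is unmarked, all rankings compatible with it have the same type, and this type has law $\mu_b$.*

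**Proof.** Fix a small $\kappa>0$. We first find a random sequence $h_1<\dots<h_m$ in $\{2,\dots,L-1\}$ such that the subsequences $h_I$ and $h_J$ are within $\kappa$ in total variation whenever $|I|=|J|\le k$.

Consider a zero-sum game. The minimizer picks $h$. For each of the at most $4^m$ pairs $(I,J)$, the maximizer picks a $[0,1]$-valued function $\phi_{IJ}$ on sets of $|I|$ levels. The payoff is
$$\sum_{I,J}\big(\phi_{IJ}(h_I)-\phi_{IJ}(h_J)\big).$$
Given the functions, color each set of at most $k$ levels by their values on it, rounded down to multiples of $\kappa4^{-m}$. The number of colors does not depend on $L$. For large $L$, Ramsey's theorem gives $m$ levels whose subsets of each size up to $k$ all have one color. These levels make the payoff at most $\kappa$. The minimax theorem now supplies the law of $h$. It can be taken rational because it solves a rational linear program.

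Define $G_b$ as follows. Draw a type from $\mu_b$ and, independently, $h$. Give the $i$th member of $U$ in that type the level $h_i$. In the censored case, give products after $0$ the level $L$ instead.

For $|S|\le k$, the members of $S$ that receive levels from $h$ receive some $h_I$. Replacing it by $(h_1,\dots,h_{|I|})$ changes the law of $\ell_S$ by at most $\kappa$, and the resulting law depends only on $z$. So every marginal of $G_0-G_1$ on at most $k$ coordinates has $\ell_1$ norm at most $4\kappa$.

It remains to make these marginals vanish. Let $E_u$ be the operator on signed measures induced by resetting coordinate $u$ to 1. These operators commute, and
$$\mathrm{Id}=\sum_{S\subseteq U}\ \prod_{u\in S}(\mathrm{Id}-E_u)\prod_{u\notin S}E_u .$$
Apply this identity to $G_0-G_1$, and let $H$ be the sum of the terms with $|S|\le k$. A term with $|S|>k$ has zero marginal on any $k$ coordinates, since some $u\in S$ is summed out. So $H$ and $G_0-G_1$ have the same marginals on $k$ coordinates. In particular, $H$ has total mass zero.

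Each term of $H$ has norm at most $2^k\cdot4\kappa$. It is supported on marked vectors because $m>k$. The positive and negative parts $H^\pm$ therefore have a common mass $a\le2^{m+k+1}\kappa$. For small $\kappa$, the distributions
$$\nu_0=\frac{G_0+H^-}{1+a},\qquad \nu_1=\frac{G_1+H^+}{1+a}$$
satisfy both claims. ∎

### A.2. From Conditions to Cells

A *system* consists of variables over $\mathbb F_2$, some of them *exposed*, and conditions that each involve at most $D$ variables, where $D$ is constant. We turn it into a family of *cells*. A cell is a set of bits together with a list of allowed assignments, called its *states*.

Let $t=kD+1$. For every variable $s$ introduce *shares* $s^1,\dots,s^t$. For exposed $s$ also introduce a bit $\hat s$. Each of these bits forms a cell by itself, with two states.

Write each condition as a multilinear equation, substitute $s=s^1+\dots+s^t$, and expand. For exposed $s$, add the equation $\hat s+s^1+\dots+s^t=0$. Every equation now has the form $T_1+\dots+T_q=0$, where each term is a constant, a bit $\hat s$, or a product of at most $D$ shares. Pad with zero terms so that $q>k$.

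For each equation, introduce fresh bits $e_{ij}=e_{ji}$ on the edges of the complete graph on $\{1,\dots,q\}$. Its $i$th cell holds the bits of $T_i$ and the edge bits at $i$. The states of that cell are the solutions of
$$\sum_{j\ne i}e_{ij}=T_i. \tag{1}$$
The *group* of the equation consists of these $q$ cells and the one-bit cells of the bits in its terms. A group has $O(1)$ cells, each with $O(1)$ states. No cell holds more than one bit of the form $\hat s$.

**Lemma 2.** *(a) If one state is chosen in each cell of a group, and the choices agree on common bits, then the group's equation holds.*

*(b) Every solution of the system has a random encoding by bits that is allowed in every cell and has $\hat s=s$ for exposed $s$. The joint law of any $k$ cells depends on the solution only through the bits $\hat s$ that they hold, and is computable from those values.*

**Proof.** Part (a) follows by summing (1) over $i$.

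For (b), draw the shares of each variable uniformly subject to their sum. Then, independently for each equation, draw the edge bits uniformly subject to (1). This is possible because, on a connected graph, any vertex parities with sum zero are realized by some edge set.

Any $k$ cells hold at most $kD<t$ shares, so the shares they hold are independent and uniform. Within one equation they correspond to a proper subset $I$ of the vertices. Take any values on the edges meeting $I$ that satisfy (1) on $I$. The parities still required at the other vertices sum to zero, and those vertices span a connected graph, so the values extend to a full solution.

Restriction to the edges meeting $I$ is thus a surjective affine map between solution spaces. Given all the shares, those edge bits are therefore uniform subject only to (1) on $I$. This describes the joint law explicitly. ∎

### A.3. From Cells to Rankings

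The *code* of a level vector is $x_{ul}=\mathbf 1\{\ell_u\le l\}$, for $u\in U$ and $1\le l<L$. Consider a system whose exposed variables include the $x_{ul}$, and a random solution in which $x$ is the code of some $\ell$. Call the coordinates of $\ell$, and any exposed variables other than $x$, the *public* quantities.

The alternatives are the members of $U$, *anchors* $g_1,\dots,g_{L-1}$, and two products $a_v,b_v$ for every state $v$ of every cell. When $0\notin U$, the last anchor $g_{L-1}$ is the alternative $0$. So $N$ is linear in the size of the system.

Let $v(u,l)$ be state 1 of the cell $\{\hat x_{ul}\}$, and say that its *home* is $l$. Every other state has home 1. Encode the solution by Lemma 2, and call a state *on* if its cell takes it. Rank the alternatives in the following tiers, best first, breaking ties uniformly at random.

1. All $b_v$ with $v$ off.
2. For each $l=1,\dots,L-1$ in turn, four tiers:
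   - all $u$ with $\ell_u=l$;
   - all $a_v$ with $v$ on and home $l$;
   - all $b_v$ with $v$ on and home $l$;
   - the anchor $g_l$.
3. All $u$ with $\ell_u=L$.
4. All $a_v$ with $v$ off.

We call the resulting model $\lambda^*$ *planted*. However ties are broken, its rankings have three properties.

- **(P1)** State $v$ is on exactly when $a_v\prec b_v$.
- **(P2)** If $a_v\prec b_w$, then both $v$ and $w$ are on.
- **(P3)** For $v=v(u,l)$, we always have $u\prec a_v$ and $b_v\prec g_l$. Also, $u\prec g_l$ exactly when $v$ is on.

For censored data, we henceforth re-sort the alternatives after $0$ by index in every ranking of every model. This changes neither data nor types. Planted rankings still respect the tiers, because the members of $M$ have the smallest indices. Each comparison probability becomes a sum of at most three data entries on sets of size at most two.

**Lemma 3.** *(a) Each entry of $A\lambda^*$ is a linear function of the joint law of at most $k$ public quantities. This function is computable in polynomial time from the system alone.*

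*(b) There is a rule that decodes any ranking into values for the variables, with the following property. Suppose the data of $\lambda$ on sets of size at most two are within $\eta$ of those of $\lambda^*$. Then each condition of the system, and each equivalence "$x_{ul}=1$ if and only if $u\prec g_l$," fails under $\lambda$ with probability $O(\eta)$. The constant depends only on $k$ and $D$.*

*(c) If $\eta=0$ in (b), then $\mathbb P_\lambda(s=s')\le2\,\mathbb P_{\lambda^*}(s=s')$ for distinct exposed variables $s,s'$.*

**Proof.** (a) The tier of an alternative is constant, or a function of one cell, or a function of one coordinate of $\ell$. In the censored case, $0$ has a constant tier of its own. Each cell holds at most one exposed bit, and each exposed bit is a function of one public quantity. Condition on the solution and apply Lemma 2(b).

(b) In an arbitrary ranking, call $v$ on if $a_v\prec b_v$. Decode a one-bit cell as 1 if its state 1 is on, and as 0 otherwise. Decode a variable as the sum of its shares.

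If distinct states $v,w$ are both on, the earlier of $a_v,a_w$ precedes both $b_v$ and $b_w$. By (P2),
$$\mathbb P_\lambda(v,w\text{ on})\le\mathbb P_\lambda(a_v\prec b_w)+\mathbb P_\lambda(a_w\prec b_v)\le2\,\mathbb P_{\lambda^*}(v,w\text{ on})+6\eta. \tag{2}$$
So two states of one cell, or two states that disagree on a common bit, are both on with probability at most $6\eta$.

Let $Y$ count the on states of a cell. By (P1), $\mathbb E_\lambda Y\ge1-O(\eta)$. Since $\mathbf 1\{Y=0\}\le1-Y+\binom Y2$, inequality (2) gives $\mathbb P_\lambda(Y=0)=O(\eta)$. Thus, except with probability $O(\eta)$, a given group has exactly one on state per cell and these states agree. By Lemma 2(a), its equation then holds.

Now let $v=v(u,l)$. By (P3), except with probability $O(\eta)$, the event that $v$ is on implies $u\prec a_v\prec b_v\prec g_l$. The events "$v$ is on" and "$u\prec g_l$" have equal probability under $\lambda^*$, so their probabilities under $\lambda$ differ by $O(\eta)$. They therefore coincide except with probability $O(\eta)$. Finally, $\hat x_{ul}=x_{ul}$ is one of the equations.

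(c) Almost surely, exposed variables equal their exposed bits and each cell has exactly one on state. Apply (2) to the two pairs of states with $\hat s=\hat s'$. ∎

### A.4. The Reduction

**Proposition 1.** *There are $\eta>0$ and a polynomial-time map from pairs $(\Phi_0,\Phi_1)$ of 3-CNF formulas to vectors $y$ such that, whenever $\Phi_b$ is satisfiable:*

*(a) $y$ is the data of a planted model $\lambda_b$, with $\|y_M-z\|_\infty\le\tau$ and $|R(\lambda_b)-r_b|\le\tau$;*

*(b) if also $\Phi_{1-b}$ is unsatisfiable, then $|R(\lambda)-r_b|\le\varepsilon$ for every $\lambda\in F_\eta(y)$.*

*If (b) is required only for $\eta=0$, then $N$ can be linear in the number of variables and clauses.*

**Proof.** The PCP theorem (Arora et al. 1998) gives $\gamma>0$ and a polynomial-time map $\Phi\mapsto\Psi$ on 3-CNF formulas. It preserves satisfiability, and if $\Phi$ is unsatisfiable then every assignment violates at least a fraction $\gamma$ of the clauses of $\Psi$.

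Use a system with a variable $f$, the variables of $\Psi_0$ and $\Psi_1$, and the exposed variables $x$. Its conditions are:

- for each $b$ and each clause of $\Psi_b$, either $f\ne b$ or the clause holds;
- the *level condition*, that $x$ is the code of a vector in $\operatorname{supp}\nu_f$.

Each condition involves a constant number of variables. Compute $y$ by Lemma 3(a) from the common marginals of $\nu_0$ and $\nu_1$. This needs no satisfying assignment.

If $\Phi_b$ is satisfiable, take $f=b$, a satisfying assignment of $\Psi_b$, and $\ell\sim\nu_b$. The planted model has data $y$. Its ranking of $M$ is compatible with $\ell$, so its distribution of types is within $\tau$ of $\mu_b$ in total variation. This proves (a).

For (b), let $\lambda\in F_\eta(y)$. A ranking that decodes to $f=1-b$ violates at least a fraction $\gamma$ of the conditions from $\Psi_{1-b}$. The expected fraction violated is $O(\eta)$ by Lemma 3(b). Hence $\mathbb P_\lambda(f=1-b)=O(\eta/\gamma)$.

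There are only constantly many pairs $(u,l)$. So, except with probability $O(\eta)$, the decoded $x$ is the code of some $\ell\in\operatorname{supp}\nu_b$, and $u\prec g_l$ exactly when $\ell_u\le l$. The ranking of $M$ is then compatible with $\ell$.

If this $\ell$ is marked, some $u\in U$ precedes $g_1$. That event has probability at most $m(\tau+3\eta)$. If $\ell$ is unmarked, the type lies in $\operatorname{supp}\mu_b$. Therefore, for a small constant $\eta$,
$$\mathbb P_\lambda(\text{type}\notin\operatorname{supp}\mu_b)\le m\tau+O(\eta)\le\tau_0. \tag{3}$$
The local data of $\lambda$ are within $\tau+\eta\le\tau_0$ of $z$, so (S) gives (b).

When $\eta=0$, all conditions hold almost surely, and we may take $\Psi_b=\Phi_b$. ∎

## B. Proofs for Sections 3–5

### B.1. Proof of Theorem 1

Apply Proposition 1 with $\Phi_0$ a fixed satisfiable formula. Then $y$ is always consistent. If $\Phi_1$ is satisfiable, $\lambda_1$ shows that the low case holds. Otherwise part (b) gives the high case.

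Under the Exponential Time Hypothesis, 3-SAT cannot be decided in time subexponential in the number of variables plus clauses (Impagliazzo et al. 2001). The linear bound on $N$ gives the last claim. ∎

### B.2. Proof of Corollary 1

The midpoint of the local interval has additive error at most $\Delta/2$, and its lower end has ratio $\rho$.

Pairs of type distributions with equal local data form a rational polytope. So $\Delta$ is attained at a rational $z$. Likewise, for $1\le\rho'<\rho$, some rational $z$ has $r^+>\rho'r^-$. For small $\varepsilon$, an algorithm with a better constant would separate the two cases of Theorem 1.

Below, a product is *acceptable* if it precedes $0$, and $Z$ counts the acceptable products in $M$. Unless stated otherwise, the order on each side of $0$ is uniformly random.

(a) We specify a population by the law of $Z$, taking the acceptable set to be uniform given its size.

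Comparison data determine $\mathbb EZ$, and the conversion rate lies in $[\mathbb EZ/C,\ \mathbb EZ]$. The population with $Z=1$ has the same comparison data as the one with $Z=C$ with probability $1/C$ and $Z=0$ otherwise. So $\rho=C$.

Transaction data determine $\mathbb EZ$ and $\mathbb EZ^2$. Put
$$\psi(j)=\frac{j(C+1-j)}{C},\qquad j^*=\Big\lfloor\frac{C+1}2\Big\rfloor,\qquad\Lambda=\psi(j^*).$$
We have $\psi(0)=0$ and $1\le\psi\le\Lambda$ on $\{1,\dots,C\}$. So the conversion rate lies in $[\mathbb E\psi(Z)/\Lambda,\ \mathbb E\psi(Z)]$.

For tightness, take $Z\in\{1,C\}$ with the rational weights that make $\mathbb EZ^2=j^*\,\mathbb EZ$. Then $1=\mathbb E\psi(Z)=\Lambda\,\mathbb EZ/j^*$. A second population, with $Z=j^*$ with probability $1/\Lambda$ and $Z=0$ otherwise, therefore has the same two moments. By symmetry it has the same pairwise data. The two conversion rates are $1$ and $1/\Lambda$, so $\rho=\Lambda$.

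For growing $C$, use Section A.3 with $U=M\setminus\{0\}$, $L=2$ and $g_1=0$, for either kind of data. Let $\nu_0,\nu_1$ be the two populations just described, with level 1 meaning acceptable. They have equal marginals on pairs. Given a formula $\Phi$, use auxiliary variables $o_0,\dots,o_C$ and impose these conditions:

- $o_0=1$ and $o_u=o_{u-1}(1+x_{u1})$ for $1\le u\le C$;
- $f=1$ or $o_C=0$;
- for each clause of $\Phi$, $f=0$ or the clause holds.

Each involves at most four variables. The planted model with $f=0$ and $\ell\sim\nu_0$ gives consistent data $y$. If $\Phi$ is satisfiable, the planted model with $f=1$ and $\ell\sim\nu_1$ has the same data, so $R^{\min}\le1/\Lambda\le4/C$. Otherwise, Lemma 3(b) with $\eta=0$ forces $f=0$ and hence an acceptable product, so $R^{\min}=1$. Taking $C$ to be the number of variables plus clauses of $\Phi$ gives $N=O(C)$.

(b) Let the acceptable set be uniform over the subsets of $\{1,2,3\}$ of odd size, or over those of even size. Order acceptable products by decreasing index. The pairwise data agree. Product 1 sells only when the acceptable set is $\{1\}$, which has probability $1/4$ in the first population and $0$ in the second.

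(c) For fixed $k$ and large $C$, Linial and Nisan (1990) give two random subsets of $\{1,\dots,C\}$ with equal marginals on $k$ coordinates, whose probabilities of being nonempty are in ratio $\Omega(C/k^2)$. Remove their common mass on the empty set and renormalize. Used as acceptable sets, they have equal local data and conversion rates $1$ and $O(k^2/C)$.

For the last claim, choose a rational $z$ with $r^+=1$ and $r^-=O(k^2/C)$. Then every type in $\operatorname{supp}\mu_0$ makes a purchase. The high case therefore follows from (3) alone, and (3) uses only pairwise data. Sales rates of assortments with at most $k$ products determine the pairwise censored data and are computable from the censored data of depth $k$. So both cases of Theorem 1 carry over. ∎

### B.3. Proof of Theorem 2

Suppose such an algorithm exists, and stop it at its polynomial time bound on every input. Given a formula, let $\Phi_b$ be the result of setting its first variable to $b$. Run the algorithm on the vector $y$ of Proposition 1. Choose the $b$ whose $r_b$ is nearest to the output, or $b=0$ if there is no output.

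If exactly one $\Phi_b$ is satisfiable, then $y$ is identifying. The output is within $(r^+-r^-)/2-\varepsilon$ of $r_b$, so the choice is correct. If both are satisfiable, either choice is correct. Repeating for each variable and checking the final assignment decides 3-SAT.

It remains to verify the additional promise for planted data. There are $O(N^k)$ data entries. By Hoeffding's inequality and a union bound, the empirical distribution of $O(\log N)$ planted rankings lies in $F_\eta(y)$ with positive probability. This is the sampling argument of FJS.

For the logit mixture, note that there are fewer than $4L$ tiers. Given the tiers, assign mean utility $-\beta i$ to tier $i$ and add independent standard Gumbel noise. Use the same noise to break ties in the planted ranking. On any $k+1$ alternatives, the two orders differ with probability at most $(k+1)^2e^{-\beta}$. Choose a constant $\beta$ that makes this at most $\eta/2$. Sampling $O(\log N)$ tier assignments as above gives the required mixture, with $B=4L\beta$. ∎

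### B.4. Proof of Theorem 3

Index coordinates by the clauses $c$ on three distinct variables out of $n$. For an assignment $w$, let $\theta^w$ be the indicator vector of the clauses it satisfies. For a formula $\Psi$, let $\theta(\Psi)$ be the average of $\theta_c$ over its clauses. Put $\operatorname{opt}(\Psi)=\max_w\theta^w(\Psi)$, which is at least $7/8$.

We use the following lower bounds for MAX-3-SAT. For every $\delta>0$ there is $c'>0$ with this property. Suppose convex sets $K_n$ contain every $\theta^w$ and are linear of size at most $\exp(n^{c'})$ (Kothari et al. 2017), or semidefinite of polynomial size (Lee et al. 2015). Then, for infinitely many $n$, some $\Psi$ and $\theta\in K_n$ satisfy
$$\theta(\Psi)\ge(8/7-\delta)\operatorname{opt}(\Psi). \tag{4}$$

Build a system with variables $f$ and $w_1,\dots,w_n$, the exposed variables $x$, and two exposed variables $s_c,s'_c$ for every clause. Impose the level condition. For every $c$, also require that $f=0$, or $s_c=s'_c$, or $w$ satisfies $c$. Then $N=\Theta(n^3)$.

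For $\theta$ in the unit cube, draw the pairs $(s_c,s'_c)$ independently of one another and of $\ell$. Let each bit be uniform, with $\mathbb P(s_c\ne s'_c)=\theta_c$. Together with $f=0$ and $\ell\sim\nu_0$, this gives a planted model. Call its data $y(\theta)$. Every $y(\theta)$ is consistent, with local data within $\tau$ of $z$.

The joint law of any two public quantities is affine in $\theta$. Since $k=2$, Lemma 3(a) shows that $y(\theta)$ is affine in $\theta$.

When $\theta=\theta^w$, we may instead take $f=1$, the assignment $w$, and $\ell\sim\nu_1$. The data are again $y(\theta^w)$. The revenue is a number $\hat r\le r^-+\varepsilon$ that does not depend on $w$. Hence
$$K_n=\{\theta\text{ in the unit cube}:(y(\theta),\hat r)\in Q_N\}$$
contains every $\theta^w$. It is of the same kind as $Q_N$, and its size is larger by $O(n^3)$.

Take $\delta=\min(0.03,\ \tau_0/40)$, and let the exponent in the theorem be less than $c'/3$. For infinitely many $n$ we obtain $\Psi$ and $\theta\in K_n$ satisfying (4). Since $\operatorname{opt}(\Psi)\ge7/8$ and $\theta(\Psi)\le1$, it follows that
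$$\theta(\Psi)\ge1-\delta\qquad\text{and}\qquad\operatorname{opt}(\Psi)\le0.9.$$
Put $y=y(\theta)$. Then $R_{Q_N}(y)\le\hat r\le r^-+\varepsilon$.

Let $\lambda\in F_0(y)$. All conditions hold almost surely. When $f=1$, we therefore have $s_c=s'_c$ for at least a tenth of the clauses of $\Psi$. By Lemma 3(c), the expected fraction of such clauses is at most $2(1-\theta(\Psi))\le2\delta$. So $\mathbb P_\lambda(f=1)\le20\delta$.

As in (3), the type lies outside $\operatorname{supp}\mu_0$ with probability at most $m\tau+20\delta\le\tau_0$. Property (S) gives $R(\lambda)\ge r^+-\varepsilon$. ∎
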